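\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}[1]{\mathbb{I}[#1]}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\slow}{\underline{\sigma}}

\title{A Short Proof of Asymptotic Normality for Continuous Action Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for a policy value in a continuous action bandit can be built from weighted, kernel-smoothed doubly robust scores. They rest on the asymptotic normality theorem of Kim, Santacatterina, Zabih, Mukherjee and Diaz. We give a short proof of that theorem which needs no expansion of the variance in the bandwidth, no concentration of the sum of the weights, and no imported martingale limit theorem. For deterministic and \textsc{StableVar} weights, the printed hypotheses suffice. For the other weights, the original proof uses a pathwise bound that its hypotheses do not imply. We prove the theorem under that bound and under a weaker condition, and we show by counterexample that for these weights it is false with no such condition.
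\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the main inferential result of \citet[Theorem~2]{kim}: a studentized, adaptively weighted estimator of a policy value is asymptotically normal when actions are continuous. Their mean squared error and lower bound results are separate from this theorem, and we do not revisit them.

For discrete actions, the usual way to obtain normality is to reweight rounds so that the conditional variance stabilizes \citep{luedtke,hadad,bibaut}. The closest result is that of \citet[Theorem~1]{zhan}, who treat \textsc{StableVar} weights when inverse propensities are asymptotically equivalent to their means. \citet{saco} studies studentization by realized quadratic variation, with binary actions, equal weights and propensities bounded away from zero.

For continuous actions, kernel smoothing is well established with independent data \citep{kennedy,kallus}, and \citet{kim} carry it to adaptive designs. Theirs is the only proof of the theorem that we know. It first shows that the weights and their sum concentrate. It then expands the conditional variance in the bandwidth and bounds the remainder. Finally, it splits the variance estimator into four terms and applies Lenglart's inequality and the martingale central limit theorem.

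We make three contributions.
\begin{enumerate}[nosep]
\item We replace the variance expansion by an exact identity. Stability of the variance then follows from one pathwise inequality, valid at every bandwidth.
\item We replace the analysis of the summed weights by a first moment bound. Importance ratios have mean one, and this makes the Lindeberg-type assumption sufficient to control the estimated centering.
\item We determine for which of the proposed weights the printed hypotheses suffice. For all the others we give a counterexample, and we prove the theorem under a condition weaker than the one tacitly used in the original proof.
\end{enumerate}

Several ingredients are borrowed. The orthogonal decomposition of a doubly robust score is standard; see \citet{dudik} and, for adaptive designs, \citet[Proposition~5.8]{saco}. The comparison of the variance with the second moment of the importance ratio is in \citet[Proposition~2]{zhan}. Comparing each round with a deterministic counterpart follows \citet{kim}. Lemma~\ref{lem:clt} is classical \citep[Chapters~2--3]{hall}, and we prove it by the product argument of \citet{mcleish}.

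\section{Methods}

\paragraph{Setup and Notation.}
Let $\F_t$ be the history through round $t$, and write $\E_{t-1}=\E[\,\cdot\mid\F_{t-1}]$. In round $t$, a context $S_t\sim P_S$ is drawn independently of $\F_{t-1}$. An action $A_t$ in a compact interval $\A$ is then drawn from an $\F_{t-1}$-measurable density $\pi_t(\cdot\mid S_t)$. Given $(\F_{t-1},S_t,A_t)$, the reward $R_t$ has mean $\mu(S_t,A_t)$ and variance $\sigma_R^2(S_t,A_t)$. The symbol $\E_S$ integrates over $S\sim P_S$ alone. Sums and maxima run over $t\le T$.

Fix a target policy $d$ and a radius $\delta_0>0$. The bandwidth $h=h_T\in(0,\delta_0]$ is deterministic, and the windows $[d(s)-h,d(s)+h]$ lie in $\A$. With $K_h(u)=h^{-1}K(u/h)$, the smoothing of a function $f(s,a)$ is
\[
f_h(s)=\int K_h(a-d(s))f(s,a)\,da .
\]

\paragraph{Objective.}
The target is $V=\E_S\,\mu(S,d(S))$. Its smoothed version is $V_h=\E_S\,\mu_h(S)$, and $b_h=V_h-V$. Given an $\F_{t-1}$-measurable regression $\hat\mu_{t-1}$, define the importance ratio and the score by
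\[
W_t=\frac{K_h(A_t-d(S_t))}{\pi_t(A_t\mid S_t)},\qquad
\hat\Gamma_t=(\hat\mu_{t-1})_h(S_t)+W_t\big(R_t-\hat\mu_{t-1}(S_t,A_t)\big).
\]
The estimator and its variance estimator are
\[
\hat V_T=\frac{\sum_tw_t\hat\Gamma_t}{\sum_tw_t},\qquad
\hat\Sigma_T=\sum_tw_t^2(\hat\Gamma_t-\hat V_T)^2 .
\]
We also write
\[
\Delta_t=\hat\Gamma_t-V_h,\quad \sigma_t^2=\V(\hat\Gamma_t\mid\F_{t-1}),\quad
Q_T=\sum_tw_t^2\sigma_t^2,\quad \Sigma_T=\E Q_T .
\]

The weights are $w_t=U_t^{-\gamma}$ for a fixed $\gamma>0$, and we put $\bar w_t=(\E U_t)^{-\gamma}$. Three choices of $U_t$ cover all the weights of \citet{kim}.
\begin{itemize}[nosep]
\item \emph{Deterministic weights:} $U_t$ is any positive number. This includes $w_t\equiv1$.
\item \emph{Point weights:} $U_t=\E_S[1/\pi_t(d(S)\mid S)]$.
\item \emph{Window weights:} $U_t=\Psi_t$, where
\[
\Psi_t=\E_{t-1}W_t^2=\E_S\int\frac{K_h(a-d(S))^2}{\pi_t(a\mid S)}\,da .
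\]
Here $\gamma=1/2$ gives \textsc{StableVar} and $\gamma=1$ gives \textsc{MinVar}.
\end{itemize}

\subsection{Theoretical Results}

We state the assumptions, then three lemmas, then the theorem. The assumptions and their labels are those of \citet{kim}.
\begin{description}[itemsep=2pt]
\item[(REG1)] $K$ is a bounded, symmetric probability density supported on $[-1,1]$.
\item[(REG2)] Each $\mu(s,\cdot)$ is $C^3$, with $|\partial_a^2\mu|\le C_2$ and $|\partial_a^3\mu|\le C_3$.
\item[(REG3)] $|R_t|,|\hat\mu_{t-1}|<\bar R$, and $0<\slow^2\le\sigma_R^2(s,a)\le\bar\sigma^2$ when $|a-d(s)|\le\delta_0$.
\item[(ALG1)] For a deterministic sequence $\varepsilon_t>0$, we have $\varepsilon_t\le\pi_t(a\mid s)\le\bar B$ when $|a-d(s)|\le\delta_0$.
\item[(ALG2)] $\E\rho_t\to0$, where
\[
\rho_t=\sup_{s,\ |a-d(s)|\le h}\left|\frac{\pi_t(a\mid s)^{-1}}{\E[\pi_t(a\mid s)^{-1}]}-1\right| .
\]
\item[(EST1)] $|\Delta_t|\le M_t$ almost surely, and $\max_tw_t^2M_t^2/\Sigma_T\pto0$.
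\item[(EST2)] $h^2\sum_tw_t/\Sigma_T^{1/2}\pto0$.
\item[(EST3)] $\E\lambda_t\to0$, where $\lambda_t=\|\mu-\hat\mu_{t-1}\|_\infty^2/\slow^2$.
\end{description}
The limits in (ALG2) and (EST3) are as $t\to\infty$, with $T\ge t$ arbitrary. The bound $M_t$ may be any $\F_{t-1}$-measurable variable. \citet{kim} use $M_t=2\|K\|_\infty\bar R/(h\varepsilon_t)+2\bar R$.

We consider four cases, any one of which suffices.
\begin{enumerate}[label=(\alph*),nosep]
\item The weights are deterministic.
\item The weights are window weights with $\gamma\le1/2$.
\item The weights are of any of the three kinds, and $\rho_t\le1/2$ almost surely for all $t$ beyond a fixed index.
\item The weights are of any of the three kinds, and for some constant $L>1$,
\[
\sum_t\E\big[w_t^2\sigma_t^2\,\I{w_t>L\bar w_t}\big]=o(\Sigma_T).
\]
\end{enumerate}
Cases (a) and (b) ask nothing further of the design. The bound in (c) is not among the printed hypotheses of \citet{kim}, but the proof of their Lemma~1 invokes it. Case (d) only asks that unusually large weights carry a vanishing share of the variance. The proof of Lemma~\ref{lem:stable} shows that it contains the other three cases.

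\begin{lemma}[Moments of the Score]\label{lem:moments}
Assume \textup{(REG1)}, \textup{(REG3)} and \textup{(ALG1)}, and let
\[
v_t=\V(\mu_h(S))+\E_S\int\frac{K_h(a-d(S))^2\sigma_R^2(S,a)}{\pi_t(a\mid S)}\,da .
\]
Then $\E_{t-1}\Delta_t=0$, $\E_{t-1}|\Delta_t|\le4\bar R$, and
\[
v_t\le\sigma_t^2\le(1+\lambda_t)v_t,\qquad
\slow^2\le\slow^2\Psi_t\le v_t\le(\bar R^2+\bar\sigma^2)\Psi_t .
\]
\end{lemma}
See Appendix~\ref{pf:moments}. The quantity $v_t$ is the variance the score would have if $\mu$ were known. It is affine in $1/\pi_t$ with nonnegative coefficients, so (ALG2) controls it directly.

\begin{lemma}[Variance Stability]\label{lem:stable}
Assume \textup{(REG1)}, \textup{(REG3)}, \textup{(ALG1)}, \textup{(ALG2)}, \textup{(EST1)} and \textup{(EST3)}. In each of cases \textup{(a)--(d)}, $Q_T/\Sigma_T\to1$ in $L^1$.
\end{lemma}
See Appendix~\ref{pf:stable}.

\begin{lemma}[Martingale Limit]\label{lem:clt}
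For each $T$, let $X_1,\dots,X_T$ be martingale differences with $\sum_t\E X_t^2=1$ and $|X_t|\le m_t$, where $m_t$ is $\F_{t-1}$-measurable. If $\max_tm_t\pto0$ and $\sum_t\E_{t-1}X_t^2\pto1$, then $\sum_tX_t^2\pto1$ and $\sum_tX_t\rightsquigarrow\N(0,1)$.
\end{lemma}
See Appendix~\ref{pf:clt}.

\begin{theorem}[Asymptotic Normality]\label{thm:main}
Under the conditions of Lemma~\ref{lem:stable}, $\hat\Sigma_T/\Sigma_T\pto1$ and
\begin{equation}\label{eq:main}
\frac{\hat V_T-V-b_h}{\hat\Sigma_T^{1/2}/\sum_tw_t}\rightsquigarrow\N(0,1).
\end{equation}
If \textup{(REG2)} and \textup{(EST2)} also hold, then $b_h$ can be deleted from \eqref{eq:main}.
\end{theorem}
See Appendix~\ref{pf:main}.

\subsection{Interpretation}

\paragraph{Bandwidth.}
The variance expansion of \citet{kim} has a relative error of order $(h/\varepsilon_t)^{1/2}$, and the proof of their Lemma~3 needs this error to vanish. For $\varepsilon_t\asymp t^{-\alpha}$, that is compatible with their off-target requirement $hT^{1-\alpha}\to\infty$ only when $\alpha<1/2$. Lemma~\ref{lem:moments} has no such error, so the restriction does not arise.

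\paragraph{Weights.}
The form of the weights matters only in Lemma~\ref{lem:stable}. The rest of the proof applies to any positive $\F_{t-1}$-measurable weights that satisfy (EST1) and $Q_T/\Sigma_T\pto1$. It therefore also covers every instance in which the first claim of Lemma~3 of \citet{kim} is true.

\section{Counterexample}

Outside cases (a) and (b), the printed hypotheses are not enough. Assumption (ALG2) allows rare runs in which the density at the target, and hence the weight, is far above its usual size. Those runs can dominate $\Sigma_T$. Then (EST1) can hold although a typical run never samples the kernel window.

\begin{proposition}\label{prop:counter}
Take point weights with any $\gamma>0$, or window weights with any $\gamma>1/2$. There is an experiment satisfying \textup{(REG1)--(REG3)}, \textup{(ALG1)}, \textup{(ALG2)}, \textup{(EST1)} and \textup{(EST3)} in which the statistic in \eqref{eq:main} is positive with probability tending to one.
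\end{proposition}
The construction is in Appendix~\ref{pf:counter}. It plays no part in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

Normality of the kernel-smoothed estimator follows from two facts about its score. The conditional variance is, up to a factor $1+\lambda_t$, an affine function of the inverse density, and the first absolute moment is bounded whatever the bandwidth. Deterministic and \textsc{StableVar} weights need only the hypotheses of \citet{kim}. For \textsc{MinVar} and point weights, one must also keep rare large weights from dominating the variance.

\appendix
\section{Proofs}

Throughout, $C$ denotes a finite constant that does not depend on $t$ or $T$.

\subsection{Proof of Lemma~\ref{lem:moments}}\label{pf:moments}

\begin{proof}
The sampling density cancels in $W_t$. Hence, for every bounded $\F_{t-1}$-measurable function $f$,
\[
\E[W_tf(S_t,A_t)\mid\F_{t-1},S_t]=f_h(S_t).
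\]
Taking $f=1$ gives $\E_{t-1}W_t=1$, so $\Psi_t\ge1$ by Jensen's inequality. Since $|\Delta_t|\le2\bar R+2\bar RW_t$, it also gives $\E_{t-1}|\Delta_t|\le4\bar R$.

With $e=\mu-\hat\mu_{t-1}$, we have
\[
\Delta_t=\big[\mu_h(S_t)-V_h\big]+\big[W_te(S_t,A_t)-e_h(S_t)\big]+W_t\big[R_t-\mu(S_t,A_t)\big].
\]
Given $\F_{t-1}$, these three terms are martingale differences as $S_t$, $A_t$ and $R_t$ are revealed in turn. They are therefore centered and orthogonal. The variances of the first and third add up to $v_t$. The variance of the second is at most
\[
\E_{t-1}\big[W_t^2e(S_t,A_t)^2\big]\le\lambda_t\,\E_{t-1}\big[W_t^2\sigma_R^2(S_t,A_t)\big]\le\lambda_tv_t .
\]
Finally, (REG3) gives $\slow^2\Psi_t\le v_t\le\bar R^2+\bar\sigma^2\Psi_t$, and the remaining bounds follow from $\Psi_t\ge1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}\label{pf:stable}

\begin{proof}
We compare $Y_t=w_t^2\sigma_t^2$ with the deterministic number $c_t=\bar w_t^2\,\E v_t$. Write
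\[
\frac{Y_t}{c_t}=x_t^{-2\gamma}y_tz_t,\qquad
x_t=\frac{U_t}{\E U_t},\quad y_t=\frac{v_t}{\E v_t},\quad z_t=\frac{\sigma_t^2}{v_t}.
\]
Each of $U_t$ and $v_t$ is a nonnegative constant plus the integral of $1/\pi_t$ against a deterministic nonnegative measure on $\{(s,a):|a-d(s)|\le h\}$. Integrating $|\pi_t^{-1}-\E\pi_t^{-1}|\le\rho_t\,\E\pi_t^{-1}$, and using Lemma~\ref{lem:moments} for $z_t$, we obtain
\begin{equation}\label{eq:xyz}
|x_t-1|\le\rho_t,\qquad |y_t-1|\le\rho_t,\qquad 0\le z_t-1\le\lambda_t\le4\bar R^2/\slow^2 .
\end{equation}

\medskip\noindent\textbf{Early rounds.}
Fix $t$. By (ALG1), $x_t$ and $y_t$ lie in $[\varepsilon_t/\bar B,\bar B/\varepsilon_t]$. So $Y_t/c_t$ lies between two positive constants that do not depend on $T$. By (EST1), $Y_t\le w_t^2M_t^2=o_p(\Sigma_T)$. As $c_t/\Sigma_T$ is deterministic, it tends to zero. Thus $\E Y_t+c_t=o(\Sigma_T)$ for each fixed $t$.

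\medskip\noindent\textbf{Late rounds.}
In cases (a)--(c), set $L=2^\gamma$. Let $\ell=L^{-1/\gamma}\in(0,1)$ and
\[
B_t=\{w_t>L\bar w_t\}=\{x_t<\ell\}.
\]
The map $x\mapsto x^{-2\gamma}$ is bounded and Lipschitz on $[\ell,\infty)$. Off $B_t$, \eqref{eq:xyz} therefore gives
\[
\Big|\frac{Y_t}{c_t}-1\Big|\le x_t^{-2\gamma}z_t|y_t-1|+x_t^{-2\gamma}|z_t-1|+|x_t^{-2\gamma}-1|\le C(\rho_t+\lambda_t).
\]
On $B_t$ we have $\rho_t>1-\ell$, so $|Y_t-c_t|\le Y_t+C\rho_tc_t$. Together these give
\begin{equation}\label{eq:path}
|Y_t-c_t|\le C(\rho_t+\lambda_t)c_t+Y_t\,\I{B_t}.
\end{equation}
The last term is zero in case (a), and zero for large $t$ in case (c). In case (d) its expectations sum to $o(\Sigma_T)$. In case (b), Lemma~\ref{lem:moments} gives $y_t\le Cx_t$. On $B_t$ we then have $Y_t/c_t\le Cx_t^{1-2\gamma}\le C\le C\rho_t/(1-\ell)$, so the last term is absorbed by the first.

\medskip\noindent\textbf{Combining.}
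Given $\eta>0$, choose $n$ such that $\E[\rho_t+\lambda_t]\le\eta$ for $t>n$. In case (c), take $n$ beyond the fixed index. Using the early-round bound for $t\le n$ and \eqref{eq:path} for $t>n$,
\[
\Big|\Sigma_T-\sum_tc_t\Big|\le\E\Big|Q_T-\sum_tc_t\Big|\le C\eta\sum_tc_t+o(\Sigma_T).
\]
Since $\eta$ is arbitrary, the outer inequality gives $\sum_tc_t/\Sigma_T\to1$. The second inequality then gives $\E|Q_T/\Sigma_T-1|\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clt}}\label{pf:clt}

\begin{proof}
For $\eta>0$, the variables $(X_t^2-\E_{t-1}X_t^2)\I{m_t\le\eta}$ are martingale differences. Their sum has second moment at most $\eta^2\sum_t\E X_t^2=\eta^2$. By Chebyshev's inequality,
\[
\pr\Big(\Big|\sum_t(X_t^2-\E_{t-1}X_t^2)\Big|>\delta\Big)\le\frac{\eta^2}{\delta^2}+\pr\big(\max_tm_t>\eta\big).
\]
Letting $T\to\infty$ and then $\eta\to0$ shows that $\sum_tX_t^2\pto1$.

Now let $X_t'=X_t\,\I{m_t\le1,\ \sum_{j<t}X_j^2\le2}$. These are martingale differences with $\sum_t(X_t')^2\le3$. For real $\theta$, the product $P_T=\prod_t(1+i\theta X_t')$ therefore satisfies $\E P_T=1$ and $|P_T|\le e^{3\theta^2/2}$.

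With probability tending to one, $X_t'=X_t$ for every $t$. Also $\log(1+iy)=iy+y^2/2+O(|y|^3)$ as $y\to0$, and $\sum_t|X_t|^3\le(\max_tm_t)\sum_tX_t^2\pto0$. Hence
\[
P_T-\exp\Big(i\theta\sum_tX_t+\frac{\theta^2}{2}\Big)\pto0 .
\]
Bounded convergence gives $\E\exp(i\theta\sum_tX_t)\to e^{-\theta^2/2}$, which proves the normal limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Put $X_t=w_t\Delta_t/\Sigma_T^{1/2}$, $m_t=w_tM_t/\Sigma_T^{1/2}$ and $Z_T=\sum_tX_t$. Lemmas~\ref{lem:moments} and~\ref{lem:stable} and (EST1) supply the hypotheses of Lemma~\ref{lem:clt}. So $\sum_tX_t^2\pto1$ and $Z_T\rightsquigarrow\N(0,1)$.

\medskip\noindent\textbf{Centering.}
By Lemma~\ref{lem:moments}, $\slow^2\le\sigma_t^2\le M_t\,\E_{t-1}|\Delta_t|\le4\bar RM_t$. Multiplying by $w_t^2$ and summing,
\[
\slow^2\sum_tw_t^2\le Q_T\le4\bar R\,\big(\max_tw_tM_t\big)\sum_tw_t .
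\]
With (EST1) and Lemma~\ref{lem:stable}, this yields
\[
\frac{\sum_tw_t^2}{(\sum_tw_t)^2}\le\frac{16\bar R^2}{\slow^2}\cdot\frac{\max_tw_t^2M_t^2}{Q_T}\pto0 .
\]
We have $\hat\Gamma_t-\hat V_T=\Delta_t-(\hat V_T-V_h)$ and $\hat V_T-V_h=\Sigma_T^{1/2}Z_T/\sum_tw_t$. The triangle inequality in $\mathbb R^T$ now gives
\[
\bigg|\Big(\frac{\hat\Sigma_T}{\Sigma_T}\Big)^{1/2}-\Big(\sum_tX_t^2\Big)^{1/2}\bigg|
\le|Z_T|\,\frac{(\sum_tw_t^2)^{1/2}}{\sum_tw_t}\pto0 .
\]
Thus $\hat\Sigma_T/\Sigma_T\pto1$. The statistic in \eqref{eq:main} equals $Z_T(\Sigma_T/\hat\Sigma_T)^{1/2}$, so Slutsky's lemma proves \eqref{eq:main}.

\medskip\noindent\textbf{Bias.}
Under (REG2), Taylor's theorem and the symmetry of $K$ give $|b_h|\le C_2h^2/2$. Deleting $b_h$ changes the statistic by at most $C_2h^2\sum_tw_t/(2\hat\Sigma_T^{1/2})$, which is $o_p(1)$ under (EST2).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{pf:counter}

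\begin{proof}
Let $\A=[-1,1]$, $d\equiv0$, $\delta_0=1/2$ and $K=1/2$ on $[-1,1]$. Contexts are uniform on $(0,1)$. Each reward is a fair sign, independent of all that precedes it. Take $\hat\mu_{t-1}\equiv1/t$ and $\bar R=2$. Then $V=b_h=0$, $\sigma_R^2=1$, and (REG1)--(REG3) and (EST3) hold. For $T\ge4$, set
\[
p_t=\frac1{1+\log t},\qquad \varepsilon_t=\frac1{2\sqrt t},\qquad h=\frac{p_T}{\sqrt T},\qquad G_t=\{S_1\le p_t\}.
\]
The event $G_1$ is sure, so $G_t\in\F_{t-1}$ for every $t$. Moreover $G_t=\{t\le\tau\}$ for the finite variable $\tau=\exp(1/S_1-1)$.

Let $r_t=1/2$ for window weights and $r_t=1/(2t)$ for point weights. For $|a|\le1/2$, define
\[
\pi_t(a\mid s)=
\begin{cases}
1/2 & \text{if $G_t$ occurs and $|a|\le r_t$},\\
\varepsilon_t & \text{otherwise},
\end{cases}
\]
and spread the remaining mass uniformly over $1/2<|a|\le1$. Point weights equal $\pi_t(0\mid s)^\gamma$. Window weights equal this times $(2h)^\gamma$, a common factor that affects neither (EST1) nor the statistic, and we drop it.

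\medskip\noindent\textbf{Algorithm assumptions.}
(ALG1) holds with $\bar B=1$. For $|a|\le1/2$, the ratio $\varepsilon_t/\pi_t(a\mid s)$ lies in $(0,1]$ and equals $1$ off $G_t$, so its mean lies in $[1-p_t,1]$. Hence $\rho_t\le(\I{G_t}+p_t)/(1-p_t)$ for $t\ge2$. This tends to zero in mean, and almost surely as well, so (ALG2) holds.

\medskip\noindent\textbf{Weight control.}
Take the deterministic bound of \citet{kim}, here $M_t=2/(h\varepsilon_t)+4\le C\sqrt t/h$. Treating $t\le\tau$ and $t>\tau$ separately,
\[
\max_tw_t^2M_t^2\le Ch^{-2}\big(\tau+T^{(1-\gamma)_+}\big).
\]
On $G_T$, which has probability $p_T$, every weight equals $2^{-\gamma}$. Also $\sigma_t^2\ge\Psi_t$ by Lemma~\ref{lem:moments}.
\begin{itemize}[itemsep=2pt]
\item For window weights, $\Psi_t=1/h$ on $G_T$, so $\Sigma_T\gtrsim Tp_T/h$. The ratio in (EST1) is $O_p(T^{(1-\gamma)_+-1/2}\log^2T)$, which vanishes for $\gamma>1/2$.
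\item For point weights, $r_t\le h/2$ when $t\ge T/2$ and $T$ is large. For these $t$ we have $\Psi_t\ge1/(4h\varepsilon_t)$, so $\Sigma_T\gtrsim T^{3/2}p_T/h$. The ratio in (EST1) is $O_p(T^{(1-\gamma)_+-1}\log^2T)$, which vanishes for $\gamma>0$.
\end{itemize}

\medskip\noindent\textbf{Failure of normality.}
The density in the window is always at most $1/2$, and off $G_n$ it equals $\varepsilon_t$ for all $t>n$. For each fixed $n$, a union bound gives
\[
\pr\big(|A_t|\le h\text{ for some }t\le T\big)\le p_n+nh+2h\sum_t\varepsilon_t\le p_n+nh+2p_T .
\]
Letting $T\to\infty$ and then $n\to\infty$ shows that, with probability tending to one, no action enters the window. On that event $\hat\Gamma_t=1/t$ for every $t\le T$. Then $\hat V_T>0$ and $\hat\Sigma_T>0$, so the statistic in \eqref{eq:main} is positive.
\end{proof}

\end{document}
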